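\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Bit Cost of Time Encoding Finite-Energy\\ Bandlimited Signals Near the Nyquist Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely an integrate-and-fire time encoding machine (IF-TEM) with quantized firing intervals can approach the Nyquist rate. The input is bandlimited with energy at most $E$, the bias is a fixed multiple $\alpha>1$ of the peak amplitude that this energy allows, and the mean firing rate is $1+\eps$ times the Nyquist rate. Each interval is uniformly quantized with $N$ bits. As $\eps\to0$, the worst-case squared error of the best decoder is governed by
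$N_*=2\G/(\pi\alpha^2\eps\ln2)$, where $\G$ is Catalan's constant. For $N\le N_*$ the error is $E(1-N/N_*+o(1))$, so it falls only linearly in the number of bits. For $N\ge N_*$ it is $E\,4^{-(N-N_*)+o(N_*)}$. The error is measured over $2W$ Nyquist intervals, with $W\ge2\eps^{-2}$ and $\ln W=o(1/\eps)$. The lower bounds also hold for nonuniform, nonadaptive threshold quantizers. A classical analog-to-digital converter at the same rate does not lose these $N_*$ bits. The proof gives a new inequality for nonuniform sampling, with a sharp constant in the exponent.
\end{abstract}

\begin{IEEEkeywords}
Time encoding machine, integrate-and-fire, quantization, bandlimited signals, minimax lower bound, critical density.
\end{IEEEkeywords}

\section{Introduction}

An integrate-and-fire time encoding machine (IF-TEM) represents a signal without a sampling clock. It integrates the input plus a bias, fires when the integral reaches a threshold, and stores the intervals between firings \cite{LT,Lazar}. Each firing costs power and bits. One would therefore like to run the machine with a small bias and at a rate close to the Nyquist rate.

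The standard recovery guarantee for bandlimited (BL) inputs requires $R<1$, where $R$ is the a priori bound on a firing interval divided by the Nyquist interval \cite{LT,Lazar}. Naaman, Bernardo, Cohen and Eldar \cite{NBCE} analyzed interval quantization under this condition. For signals of energy at most $E$ in the band $[-\Omega,\Omega]$, they used the peak bound $c=\sqrt{E\Omega/\pi}$ and tied the bias to it by $b=\alpha c$. Their mean squared error (MSE) bound for $N$-bit intervals is proportional to $4^{-N}/(1-R)^2$, and they note that approaching the Nyquist rate forces $R\approx1$. Later analyses of adaptive biases \cite{OC} and shift-invariant inputs \cite{NKE} keep the condition $R<1$, or a local form of it. If the mean firing rate is $1+\eps$ times the Nyquist rate, then $R<1$ means $\eps>1/(\alpha-1)$. For $\alpha=2$ this is more than twice the Nyquist rate.

With exact firing times, the gap condition is known to be unnecessary \cite{TR}. For finite-energy inputs, Beurling's density theorem \cite{Beurling} gives uniqueness for every $\eps>0$. It does not say how many bits are needed, because density alone does not bound the stability constant of a sampling set. Olevskii and Ulanovskii \cite{OU} showed that this constant grows at least logarithmically near the critical density, as it does for a lattice. To our knowledge, neither its growth for IF-TEM firing times nor the best attainable quantization error for $R>1$ has been determined.

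We make two contributions. First, we bound the stability constant of a nonuniform sampling set by a sum of squares of its excess gaps (Theorem~\ref{thm:samp}). For an IF-TEM this sum is controlled by the input energy. Second, for the signal class, bias and quantizer of \cite{NBCE}, we find the minimax error near the Nyquist rate (Theorem~\ref{thm:main}). Let $\G=0.9159\ldots$ be Catalan's constant and put
\begin{equation}\label{eq:Nstar}
\gamma=\frac{2\G}{\pi},\qquad N_*=\frac{\gamma}{\alpha^2\eps\ln2}\approx\frac{0.841}{\alpha^2\eps}.
\end{equation}
For $\alpha$ bounded away from $1$, small $\eps$, and a window of $2W\ge4\eps^{-2}$ Nyquist intervals, the minimax squared error divided by $E$ is
\[
1-\frac{N+O(\ln W)}{N_*}\quad\text{if }N\le N_*,\qquad\qquad
4^{-(N-N_*)+O(\ln W)}\quad\text{if }N\ge N_*.
\]
These statements concern the actual quantizer and all decoders. They show that the rule of 6~dB per bit extends far beyond $R<1$, but begins only after $N_*$ bits have been spent. For fixed $\alpha$, large $N$ and $\ln W=o(N)$, the excess rate needed for a vanishing error is asymptotically $0.841/(\alpha^2N)$. We do not resolve factors polynomial in $W$, so our results do not address gains of a few decibels at high oversampling, such as those reported in \cite{NBCE}.

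The worst inputs divide their energy into two parts. One part is a long, shallow negative pulse, which slows the machine to just below the Nyquist rate. The other is an oscillation that hides in the slowed region. Hiding it from an $N$-bit quantizer takes a fraction $N/N_*$ of the energy, and the decoder loses the remainder.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:samp} proves the sampling inequality. Section~\ref{sec:err} proves the upper and lower error bounds and compares them with a classical analog-to-digital converter (ADC). Section~\ref{sec:conc} concludes, and the Appendix proves three lemmas.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{BL Signals}
We measure time in Nyquist intervals $\pi/\Omega$ and amplitude in units of $c$. Then $\Omega=\pi$, $E=c=1$ and $b=\alpha$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R)$, $\|\cdot\|_W$ for the norm of $L^2[-W,W]$, and $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$.

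\begin{definition}
The class $\X$ consists of the real signals $x$ with spectrum in $[-\pi,\pi]$ and $\|x\|\le1$. The space $B_\pi$ consists of the entire functions of exponential type at most $\pi$ that are bounded on $\R$.
\end{definition}

A signal with spectrum in $[-\pi,\pi]$ satisfies $|x(t)|\le\|x\|$, by Cauchy--Schwarz. Every $f\in B_\pi$ satisfies $|f(z)|\le\|f\|_\infty e^{\pi|\mathrm{Im}\,z|}$ and Bernstein's inequality $\|f'\|_\infty\le\pi\|f\|_\infty$ \cite{Levin}.

\subsection{The IF-TEM Sampler}
Let $\theta=\kappa\delta$ be the product of the integrator constant and the threshold. The firing times $t_n=t_n(x)$ and the intervals $T_n=t_{n+1}-t_n$ are defined by
\[
\int_0^{t_n}(\alpha+x(t))\,dt=n\theta,\qquad n\in\Z .
\]
Since $|\int_0^tx|\le|t|^{1/2}$, every $x\in\X$ has mean firing rate
\[
\rho=\alpha/\theta=1+\eps .
\]
The intervals lie in $[\theta/(\alpha+1),\theta/(\alpha-1)]$, and $R=\theta/(\alpha-1)$. As in \cite{NBCE}, this range is divided into $2^N$ equal cells, of width $\Delta=2\theta\,2^{-N}/(\alpha^2-1)$.

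Fix $\alpha_0>1$. We assume $\alpha\ge\alpha_0$ and $0<\eps\le\eps_0$, where $\eps_0\le1/2$ is sufficiently small in terms of $\alpha_0$. The letter $C$ denotes positive constants that depend only on $\alpha_0$ and may change from line to line. Constant factors are absorbed into $\eps^{-C}$. In particular,
\begin{equation}\label{eq:basic}
\theta\ge\sqrt{\alpha_0},\qquad \frac14\le T_n\le\frac{\alpha_0}{\alpha_0-1}\le\frac1\eps,\qquad
\frac{2^{-N}}{\alpha}\le\Delta\le\frac{C2^{-N}}{\alpha+1},\qquad N_*\le\frac1\eps .
\end{equation}

Two elementary facts will be used. Let $x,\tilde x\in\X$ and $H(t)=\int_0^t(\tilde x-x)$. Then $H(t_n(x))$ is the integral of $\alpha+\tilde x$ from $t_n(\tilde x)$ to $t_n(x)$, so
\begin{equation}\label{eq:shift}
(\alpha-1)|t_n(x)-t_n(\tilde x)|\le|H(t_n(x))|\le(\alpha+1)|t_n(x)-t_n(\tilde x)|.
\end{equation}
Next, let $S_x$ be the staircase that equals $\theta/T_n-\alpha$ on $[t_n,t_{n+1})$. This value is the mean of $x$ on that interval, so
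\begin{equation}\label{eq:pyth}
\|x-S_x\|^2=\|x\|^2-\|S_x\|^2 .
\end{equation}

\subsection{Problem Formulation}
A decoder $\mathcal D$ knows the parameters and $t_0=0$, and receives the entire sequence $(\hat T_n)_{n\in\Z}$ of quantized intervals. It may be any map from such sequences to $L^2[-W,W]$. We study
\[
D=\inf_{\mathcal D}\ \sup_{x\in\X}\ \big\|x-\mathcal D\big((\hat T_n(x))_{n\in\Z}\big)\big\|_W^2 .
\]
The corresponding MSE is $D/(2W)$, and the zero decoder gives $D\le1$. We use a finite window because, for a finite-energy input, even the zero decoder has zero error when averaged over all time. We define $D_{\rm classic}$ in the same way for the samples $x(n/\rho)$, uniformly quantized on $[-1,1]$ with $N$ bits.

\section{Sampling Analysis}\label{sec:samp}

In this section we measure how much stability is lost when a sampling set runs below its mean rate. We associate a logarithmic potential with the shortfall, and then build an entire function whose size follows that potential. Both steps are familiar from multiplier theory and from the theory of Fourier frames \cite{Koosis,OS}. Here we need the largest potential that a given energy can produce.

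\subsection{The Potential of a Rate Deficit}
Let $\Lop$ be the operator with Fourier multiplier $|\omega|/\pi$, defined on the Sobolev space $\mathcal H^1=\{u\in L^2:u'\in L^2\}$. Functions in $\mathcal H^1$ are continuous and vanish at infinity. For $\ell>0$ let
\[
\Phi_\ell(t)=\operatorname{arccosh}(\ell/|t|)\quad(|t|<\ell),\qquad \Phi_\ell(t)=0\quad(|t|\ge\ell).
\]
This is the Green function of $\Lop$ on $(-\ell,\ell)$ with pole at $0$ \cite{BGR}. Precisely, let $\eta_\ell$ be the probability density $\ell/(\pi|t|\sqrt{t^2-\ell^2})$ on $|t|>\ell$. Then $|\omega|\hat\Phi_\ell(\omega)/\pi=1-\hat\eta_\ell(\omega)$, both sides being the integral of the Bessel function $J_0$ over $[0,\ell|\omega|]$. Hence
\begin{equation}\label{eq:green}
\langle\Lop u,\Phi_\ell\rangle=u(0)-\int u\,\eta_\ell\quad(u\in\mathcal H^1),\qquad |\hat\Phi_\ell(\omega)|\le2\pi/|\omega| .
\end{equation}
The set $\{\Phi_\ell>v\}$ has length $2\ell/\cosh v$, and $\int_0^\infty v\,dv/\cosh v=2\G$. Therefore
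\begin{equation}\label{eq:norms}
\int\Phi_\ell=\pi\ell,\qquad \|\Phi_\ell\|^2=8\G\ell=4\pi\gamma\ell .
\end{equation}

In the next lemma, $y$ will be the local shortfall in rate and $\mu$ the spare rate.

\begin{lemma}\label{lem:pot}
Let $y\in L^2(\R)$, $y\ge0$ and $\mu>0$. There is $V\in\mathcal H^1$ with $V\ge0$ and
\[
\Lop V+\mu\min(V,1)=y
\]
such that the set $\{V>1\}$ has measure at most $2\|y\|^2/\mu^2$ and
\[
\max V\le1+\frac{\gamma\|y\|^2}{\mu},\qquad V(0)\ge\langle y,\Phi_\ell\rangle-\pi\mu\ell\quad\text{for all }\ell>0.
\]
If $y$ is even and nonincreasing on $[0,\infty)$, so is $V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pot}. The argument is a symmetrization in the manner of Talenti \cite{Talenti}; see \cite{FV} for fractional operators.
\end{proof}

Let $P_\tau$ be the Poisson kernel, $\hat P_\tau(\omega)=e^{-\tau|\omega|}$. We extend $V$ to the plane by $V(s+i\tau)=(P_{|\tau|}*V)(s)$.

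\begin{lemma}\label{lem:prod}
Let $V\in\mathcal H^1$ be real and $\lambda>0$, and suppose that $m=\lambda-\Lop V$ satisfies $|m|\le4$. Let $\Gamma\subset\R$ have gaps at least $1/4$, and suppose that $|\#(\Gamma\cap I)-\int_Im|\le4$ for every bounded interval $I$. Put $d(z)=\min(1,\operatorname{dist}(z,\Gamma))$. There is an entire function $F$, real on $\R$, such that
\begin{equation}\label{eq:F}
(2+|z|)^{-p}\le\frac{|F(z)|}{d(z)\,e^{\pi\lambda|\mathrm{Im}\,z|+V(z)}}\le(2+|z|)^{p},\qquad z\notin\Gamma,
\end{equation}
where $p$ is an absolute positive integer. In particular, the zeros of $F$ are the points $\xi\in\Gamma$, and $|F'(\xi)|\ge e^{V(\xi)}(2+|\xi|)^{-p}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prod}.
\end{proof}

To remove the powers of $|z|$ in \eqref{eq:F} we use $\psi(z)=(\sin\zeta/\zeta)^{p+4}$ with $\zeta=\eps^2z/(p+4)$. It satisfies
\begin{equation}\label{eq:psi}
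\psi(0)=1,\qquad|\psi(z)|\le\eps^{-C}(2+|z|)^{-p-4}e^{\eps^2|\mathrm{Im}\,z|}.
\end{equation}

\subsection{A Sampling Inequality}
The following theorem applies to any sequence, whether or not it comes from an IF-TEM.

\begin{theorem}\label{thm:samp}
Let $0<\eps\le1/2$ and $\rho=1+\eps$. Let $(t_n)_{n\in\Z}$ have gaps $T_n=t_{n+1}-t_n\in[1/4,1/\eps]$, and suppose that
\[
Y=\sum_{n}\frac{(\rho T_n-1)_+^2}{T_n}<\infty .
\]
Then, with an absolute constant $C$, every $f\in B_\pi$ satisfies
\[
\|f\|_\infty\le\eps^{-C}\exp\Big(\frac{\gamma Y}{\eps-\eps^2}\Big)\sup_{n\ne0}|f(t_n)| .
\]
\end{theorem}

\begin{proof}
Let $y=(\rho-1/T_n)_+$ on $[t_n,t_{n+1})$, so that $0\le y\le1$ and $\|y\|^2=Y$. Take $V$ from Lemma~\ref{lem:pot} with $\mu=\eps-\eps^2$, and let $\lambda=1+\eps^2$. Then $m=\lambda-\Lop V=\lambda-y+\mu\min(V,1)$ satisfies
\[
0<m\le\rho-y\le1/T_n\quad\text{on }[t_n,t_{n+1}).
\]
Thus $M(t)=\int_{t_0}^tm$ increases by at most $1$ across each gap. Keep $t_n$ if $(M(t_{n-1}),M(t_n)]$ contains an integer. The counting function of the kept points equals $\lfloor M(t_n)\rfloor$ on $[t_n,t_{n+1})$, so it lies between $M-2$ and $M$. Let $\Gamma$ consist of the kept points other than $t_0$. The hypotheses of Lemma~\ref{lem:prod} hold.

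These hypotheses and $\max V$ are unchanged when $V$ and $\Gamma$ are translated together. It therefore suffices to bound $|f(0)|$ in terms of $\sup_\Gamma|f|$, assuming $0\notin\Gamma$. Take $F$ from Lemma~\ref{lem:prod}. Since $V\ge0$, \eqref{eq:F} and \eqref{eq:psi} give
\[
|f(z)\psi(z)/F(z)|\le\eps^{-C}\|f\|_\infty(2+|z|)^{-4}/d(z).
\]
Integrate $f\psi/(zF)$ over rectangles $[-a_j,b_j]\times[-j,j]$, with $a_j,b_j\in[j,j+1]$ chosen so that $d\ge1/8$ on the boundary. The integrals tend to zero, and the residue theorem gives
\[
f(0)=-\sum_{\xi\in\Gamma}f(\xi)\,\frac{F(0)\,\psi(\xi)}{\xi\,F'(\xi)} .
\]
Here $|F(0)|\le2^pe^{V(0)}|\xi|$ because $d(0)\le|\xi|$, and $|\psi(\xi)/F'(\xi)|\le\eps^{-C}(2+|\xi|)^{-4}$. Hence $|f(0)|\le\eps^{-C}e^{\max V}\sup_\Gamma|f|$, and Lemma~\ref{lem:pot} bounds $\max V$.
\end{proof}

For the firing times of $x\in\X$, the quantity $\rho-1/T_n$ is the value of $-S_x/\theta$ on the $n$th interval. So $Y\le\|S_x\|^2/\theta^2$. Also
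\[
\frac{\gamma}{\theta^2(\eps-\eps^2)}=\frac{(1+\eps)^2}{1-\eps}\,N_*\ln2\le N_*\ln2+C .
\]
Theorem~\ref{thm:samp} therefore gives
\begin{equation}\label{eq:samp}
\|f\|_\infty\le\eps^{-C}\,2^{N_*\|S_x\|^2}\sup_{n\ne0}|f(t_n(x))|,\qquad f\in B_\pi .
\end{equation}
The exponent involves only the energy of the staircase, which the decoder can observe. This is what produces the linear part of the error law.

\section{Reconstruction Error with Quantization}\label{sec:err}

By a \emph{threshold quantizer} we mean a partition of $\R$ into at most $2^N$ intervals, fixed before the signal is seen. Its thresholds are the endpoints of these intervals.

\begin{theorem}\label{thm:main}
For every $\alpha_0>1$ there are $\eps_0>0$ and $C$ such that the following holds for all $\alpha\ge\alpha_0$, $0<\eps\le\eps_0$, $W\ge2\eps^{-2}$ and integers $N\ge1$. With $N_*$ as in \eqref{eq:Nstar},
\begin{align}
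\Big|D-\Big(1-\frac N{N_*}\Big)\Big|&\le\frac{C\ln W}{N_*}&&\text{if }N\le N_*,\label{eq:lin}\\
W^{-C}4^{-(N-N_*)}\le D&\le W^{C}4^{-(N-N_*)}&&\text{if }N\ge N_*.\label{eq:exp}
\end{align}
The lower bounds on $D$ remain true if each $T_n$ is passed through its own arbitrary threshold quantizer.
\end{theorem}

The next two subsections prove the theorem.

\subsection{Upper Bound}
Suppose that $x,\tilde x\in\X$ produce the same output. Then $|T_n(x)-T_n(\tilde x)|\le\Delta$, and so $|t_n(x)-t_n(\tilde x)|\le|n|\Delta$. To allow for this accumulation of timing errors, put
\[
f(t)=\frac1t\int_0^t(\tilde x-x).
\]
This function belongs to $B_\pi$. By \eqref{eq:basic} and \eqref{eq:shift}, $|f(t_n(x))|\le C2^{-N}$ for $n\ne0$. Since $\tilde x-x=f+tf'$, Bernstein's inequality and \eqref{eq:samp} give
\begin{equation}\label{eq:stab}
\|\tilde x-x\|_W\le W^C\,2^{N_*\|S_x\|^2-N}.
\end{equation}
As $\|S_x\|\le1$, any decoder that returns a member of $\X$ consistent with the data attains the upper bound in \eqref{eq:exp}.

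For \eqref{eq:lin} we also compare the two staircases. Their $n$th values differ by at most $16\theta\Delta\le C2^{-N}$. A point of $[-W,W]$ that lies in steps of different index is between $t_n(x)$ and $t_n(\tilde x)$ for some $|n|\le4W+1$. Such points have total measure at most $CW^2\Delta$, and both staircases are bounded by $1$. Hence
\begin{equation}\label{eq:stair}
\|S_x-S_{\tilde x}\|_W\le CW2^{-N/2}.
\end{equation}

Let $N\le N_*$ and $q=(N-C_1\log_2W)/N_*$, with $C_1$ a large constant. If $q\le0$, the required bound follows from $D\le1$. Otherwise $2^{-N}\le W^{-C_1}$, and we decode as follows.
\begin{itemize}
\item If some consistent $\tilde x\in\X$ has $\|S_{\tilde x}\|^2\le q$, return $\tilde x$. By \eqref{eq:stab}, with the two signals exchanged, the error norm is at most $W^{C-C_1}\le1/W$.
\item Otherwise return $S_{\tilde x}$ for any consistent $\tilde x$. The true input then has $\|S_x\|^2>q$. By \eqref{eq:pyth} and \eqref{eq:stair}, the error norm is at most $\sqrt{1-q}+1/W$.
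\end{itemize}
Thus $D\le1-q+3/W$. Since $W\ge N_*$, this is the upper bound in \eqref{eq:lin}.

\subsection{Lower Bound}
We construct two inputs $x_\pm=-ag\pm\sigma h$ whose quantized intervals agree for every $n\in\Z$. The slowing pulse $g$ is a smoothed Green function. Its amplitude $a$ is adjusted to keep all the intervals away from the thresholds.

\begin{lemma}\label{lem:pulse}
There is $\ell_0=\ell_0(\alpha_0)\ge2$ such that, for each $\ell\ge\ell_0$, there is a positive even $g\in\X$, nonincreasing on $[0,\infty)$, with
\[
\|g\|=1,\qquad\|g'\|\le C\ell^{-1/2},\qquad\langle g,\Phi_\ell\rangle\ge\sqrt{4\pi\gamma\ell}-C .
\]
Moreover, for any sequence of threshold quantizers, every subinterval of $[0,1]$ of length $\eps$ contains an $a$ such that, for all $n$, the distance from $T_n(-ag)$ to the thresholds of the $n$th quantizer exceeds
\begin{equation}\label{eq:margin}
e_n=\frac{\eps\,2^{-N}}{C\alpha\ell\,(1+n^4)} .
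\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

The next lemma shows that a pulse of energy $q$ hides a unit-energy signal to a precision of about $qN_*$ bits.

\begin{lemma}\label{lem:hide}
There is a constant $C_2$ with the following property. Let $C_2\log_2(1/\eps)/N_*\le q\le1$ and $\ell=\gamma q/(\pi\theta^2\eps^2)$. Then $\ell_0\le\ell\le\eps^{-2}$ and $\sqrt q\ge\eps$. For the corresponding $g$ and every $a\in[\sqrt q-\eps,\sqrt q]$, there is $h\in\X$ whose primitive $H(t)=\int_0^th$ satisfies
\[
|H(t_n(-ag))|\le\frac{\eps^{-C}2^{-qN_*}}{1+n^4}\quad(n\in\Z),\qquad
|\langle ag,h\rangle|\le\frac C{N_*},\qquad\|h\|_W^2\ge1-\eps .
\]
\end{lemma}

\begin{proof}
Take $C_2\ge1$. Then $q\ge1/N_*\ge\eps$, and $\ell=\rho^2qN_*\ln2/(\pi\eps)\ge\ell_0$ for small $\eps_0$. Also $\ell\le\eps^{-2}$, because $\theta\ge1$.

Apply Lemma~\ref{lem:pot} with $y=ag/\theta$ and $\mu=\eps+\eps^2$. The set $I=\{V>1\}$ has the form $(-L,L)$ with $0\le L\le\eps^{-2}$. Since $\sqrt{4\pi\gamma\ell}=2\gamma\sqrt q/(\theta\eps)$,
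\begin{equation}\label{eq:V0}
V(0)\ge\frac{2\gamma(q-\eps\sqrt q)}{\theta^2\eps}-C-\frac{\gamma q(1+\eps)}{\theta^2\eps}
\ge\frac{\gamma q}{\theta^2\eps}-C\ge qN_*\ln2-C .
\end{equation}

Let $\lambda=1-\eps^2$ and $m=\lambda-\Lop V=\lambda-y+\mu\min(V,1)$. As $y\le\alpha_0^{-1/2}$, we have $1/C\le m\le\rho$. The set
\[
\Gamma=\Big\{t:\int_0^tm\in\Z\Big\}
\]
contains $0$, has gaps between $1/2$ and $C$, and satisfies the hypotheses of Lemma~\ref{lem:prod}. On $I$ we have $m=(\alpha-ag)/\theta$. Consequently, every firing time of $-ag$ that lies in $I$ belongs to $\Gamma$.

Take $F$ from Lemma~\ref{lem:prod} and set $H_0=F\psi$. By \eqref{eq:F} and \eqref{eq:psi},
\[
|H_0(z)|\le\eps^{-C}e^{V(z)}(2+|z|)^{-4}e^{\pi|\mathrm{Im}\,z|}.
\]
Since $V$ is bounded, the Paley--Wiener theorem shows that $H_0$ and $H_0'$ are real $L^2$ signals with spectrum in $[-\pi,\pi]$. Further, $H_0(0)=0$ and
\[
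\|H_0'\|\ge|H_0'(0)|=|F'(0)|\ge2^{-p}e^{V(0)} .
\]
Put $H=H_0/\|H_0'\|$ and $h=H'$. By \eqref{eq:V0},
\begin{equation}\label{eq:out}
|H(t)|\le\eps^{-C}2^{-qN_*}(2+|t|)^{-4},\qquad t\notin I,
\end{equation}
with $C$ independent of $C_2$. At the firing times in $I$, $H$ vanishes. As $|t_n|\ge|n|/4$, the first claim follows.

Wirtinger's inequality between consecutive points of $\Gamma$ gives $\|H\|\le C\|h\|=C$. The second claim follows from
\[
|\langle ag,h\rangle|=a|\langle g',H\rangle|\le C\sqrt{q/\ell}\le C\theta\eps\le C/N_* .
\]

Finally, fix a Schwartz function $\phi$ with $\hat\phi=1$ on $[-\pi,\pi]$, so that $h=\phi'*H$. Split $H$ into its parts on and off $I$. Since $W-L\ge\eps^{-2}$, Young's inequality and \eqref{eq:out} bound the $L^2$ norm of $h$ on $|t|>W$ by
\[
\|H\|\int_{|t|\ge\eps^{-2}}|\phi'|+\eps^{-C}2^{-qN_*}\le C\eps^2+\eps^{C_2-C}.
\]
This is at most $\sqrt\eps$ when $C_2$ is large and $\eps_0$ is small.
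\end{proof}

We now complete the proof of Theorem~\ref{thm:main}. Given $q$ as in Lemma~\ref{lem:hide}, first choose $a\in[\sqrt q-\eps,\sqrt q]$ by Lemma~\ref{lem:pulse}, and then choose $h$. Let $\sigma\ge0$ satisfy
\begin{equation}\label{eq:sigma}
\sigma^2\le1-q-C_3/N_*,\qquad\sigma\le\eps^{C_3}2^{qN_*-N},
\end{equation}
with $C_3$ a large constant. The first condition gives $x_\pm=-ag\pm\sigma h\in\X$. The second, with \eqref{eq:shift} and $\ell\le\eps^{-2}$, gives
\begin{equation}\label{eq:close}
|T_n(x_\pm)-T_n(-ag)|\le e_n\qquad(n\in\Z).
\end{equation}
So $x_+$ and $x_-$ have the same output. Every decoder errs by at least $\sigma\|h\|_W$ on one of them, and hence
\[
D\ge(1-\eps)\sigma^2 .
\]

Suppose $N\le N_*$. Take $q=(N+(C_2+C_3)\log_2(1/\eps))/N_*$. If $1-q-C_3/N_*\le0$, the lower bound in \eqref{eq:lin} is trivial. Otherwise $\sigma^2=1-q-C_3/N_*$ satisfies \eqref{eq:sigma}, and the bound follows because $\eps\le1/N_*$.

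Suppose $N\ge N_*\ge C_2\log_2(1/\eps)+C_3+1$. Take $q=1-(C_3+1)/N_*$. Then $\sigma=\eps^C2^{N_*-N}$ satisfies \eqref{eq:sigma} for large $C$, which proves the lower bound in \eqref{eq:exp}.

In the remaining case $4^{N_*}\le\eps^{-C}$, so it suffices to show that $D\ge\eps^C4^{-N}$. Use Lemma~\ref{lem:pulse} with $\ell=\ell_0$ and $a\in[0,\eps]$. Let $H$ be a fixed real odd Schwartz function with spectrum in $[-\pi,\pi]$ and $\|H'\|=1$. With $h=H'$ and $\sigma=\eps2^{-N}/C$, we again have $x_\pm\in\X$ and \eqref{eq:close}. Thus $D\ge\sigma^2\int_{-1}^1h^2\ge\eps^C4^{-N}$. \hfill$\square$

\medskip
Two consequences of the proof are worth recording. First, $\gamma$ cannot be replaced by a smaller constant in Theorem~\ref{thm:samp}. Otherwise \eqref{eq:stab} would contradict the lower bound in \eqref{eq:exp} for fixed $\alpha$, $W=2\eps^{-2}$ and $\eps\to0$.

Second, the lower bounds also hold for the expected error in the noise model of \cite{LT,NBCE}, in which the errors $\hat T_n-T_n$ are independent and uniform on $[-\Delta/2,\Delta/2]$. By \eqref{eq:basic}, \eqref{eq:margin} and \eqref{eq:close}, the laws of the data under $x_+$ and $x_-$ are within total variation distance $\sum_n2e_n/\Delta\le C\eps$. The average of the two risks is therefore at least $(1-C\eps)\sigma^2\|h\|_W^2$.

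\subsection{Comparison with the Classical Method}
We compare the two samplers at the same mean rate and the same number of bits per sample.

\begin{theorem}\label{thm:comp}
Fix $\alpha>1$ and $\beta>0$. Let $\eps\to0$ with $N/N_*\to\beta$, $W\ge2\eps^{-2}$ and $\eps\ln W\to0$. Then $D_{\rm classic}\le4^{-N+o(N)}$, whereas
\[
D\to1-\beta\quad\text{if }\beta<1,\qquad D=4^{-(1-1/\beta)N+o(N)}\quad\text{if }\beta>1 .
\]
\end{theorem}
\begin{proof}
The assumptions give $\ln W=o(N_*)$, so the statements about $D$ follow from Theorem~\ref{thm:main}. Two signals with the same classical output differ by at most $2^{1-N}$ at the points $n/\rho$. For these points $Y=0$, and Theorem~\ref{thm:samp} gives $D_{\rm classic}\le W^C4^{-N}$.
\end{proof}

For $\beta>1$, the worst-case error of the IF-TEM thus exceeds that of the classical ADC by at least $4^{N_*-o(N_*)}$, which is about $5.06/(\alpha^2\eps)$~dB. For $\beta<1$, the IF-TEM loses a fixed fraction of the energy while the classical error is exponentially small.

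In the original units the threshold is
\[
N_*=\frac{2\G}{\pi^2\ln2}\cdot\frac{E\,\Omega}{b^2\eps}.
\]
This is the trade-off among energy, bandwidth, bias and rate near the Nyquist limit. At a fixed mean rate, doubling the bias divides the number of lost bits by four. For large $\alpha$ we have $N_*<1$ as soon as $\eps\ge\alpha^{-2}$, whereas the condition $R<1$ requires $\eps>1/(\alpha-1)$.

\section{Conclusion}\label{sec:conc}
For finite-energy BL inputs and mean firing rates near the Nyquist rate, we determined the minimax error of the quantized IF-TEM to within $O(\ln W)$ bits on windows with $W\ge2\eps^{-2}$. The gap condition $R<1$ can be dropped at a cost of $N_*$ bits per interval. No decoder and no nonadaptive choice of thresholds reduces this cost by more than $O(\ln W)$ bits. The lower bound concerns worst-case inputs and a constant bias. It does not cover encoders with feedback, such as the adaptive machine of \cite{OC}.

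\appendix

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
The operator $(\Lop+\mu)^{-1}$ is bounded from $L^2$ to $\mathcal H^1$. It is convolution with $\int_0^\infty e^{-\mu\tau}P_{\tau/\pi}\,d\tau$, which is positive, even and nonincreasing on $(0,\infty)$. Define
\[
V_0=0,\qquad V_{k+1}=(\Lop+\mu)^{-1}\big(y+\mu(V_k-1)_+\big).
\]
By induction $0\le V_k\le V_{k+1}$. It follows that $\Lop V_k\le y-\mu\min(V_k,1)$ for every $k$.

Fix $k$. Let $u=(V_k-1)_+\in\mathcal H^1$, and suppose that the bounded open set $O=\{u>0\}$ has measure $2\ell>0$. For every $w\in\mathcal H^1$,
\begin{equation}\label{eq:gen}
\Lop w=\lim_{\tau\downarrow0}\frac{w-P_\tau*w}{\pi\tau}\quad\text{in }L^2 .
\end{equation}
We have $u\ge V_k-1$ everywhere, with equality on $O$. Hence $u-P_\tau*u\le V_k-P_\tau*V_k$ on $O$, and so $\Lop u\le y-\mu$ almost everywhere on $O$.

Let $u^*$ be the symmetric decreasing rearrangement of $u$. It is supported in $[-\ell,\ell]$, and it lies in $\mathcal H^1$ by the P\'olya--Szeg\H{o} inequality \cite{LL}. By Ryff's theorem \cite{Ryff}, there is a measure-preserving map $\varphi:O\to(0,2\ell)$ with $u=u^*(\varphi/2)$ almost everywhere on $O$. Put $v=\Phi_\ell(\varphi/2)$ on $O$ and $v=0$ elsewhere. Then $v^*=\Phi_\ell$ and $\langle u,v\rangle=\langle u^*,\Phi_\ell\rangle$. Riesz's rearrangement inequality \cite{LL} gives $\langle P_\tau*u,v\rangle\le\langle P_\tau*u^*,\Phi_\ell\rangle$. Combining these facts with \eqref{eq:green}, \eqref{eq:norms} and \eqref{eq:gen}, we obtain
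\[
\max u=u^*(0)=\langle\Lop u^*,\Phi_\ell\rangle\le\langle\Lop u,v\rangle\le\int(y-\mu)v\le\|y\|\sqrt{4\pi\gamma\ell}-\pi\mu\ell .
\]
The maximum of the right side over $\ell$ is $\gamma\|y\|^2/\mu$. The right side is also positive, so $\ell\le(4\gamma/\pi)\|y\|^2/\mu^2\le\|y\|^2/\mu^2$. Both bounds are trivial if $O$ is empty.

The increasing sequence $(V_k-1)_+$ is therefore bounded in $L^2$, and it converges there. So $V_k$ converges in $\mathcal H^1$, and uniformly, to a solution $V\ge0$ that obeys the same two bounds. By \eqref{eq:green},
\[
V(0)\ge\langle\Lop V,\Phi_\ell\rangle\ge\langle y,\Phi_\ell\rangle-\pi\mu\ell\qquad\text{for every }\ell>0 .
\]
A convolution of symmetric decreasing functions is symmetric decreasing. So if $y$ has this property, then so do all $V_k$ and $V$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:prod}}\label{app:prod}
Write the counting measure of $\Gamma$ as $m\,dt+dA$, where $|A|\le4$. Sums, products and integrals over $\R$ are taken as limits over $[-T,T]$.

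The sum $\sum_{\xi\in\Gamma,\,|\xi|>1}1/\xi$ converges. Indeed, $\lambda\,dt$ contributes zero by symmetry, the contribution of $\Lop V\,dt$ converges by Cauchy--Schwarz, and that of $dA$ converges after integration by parts. Hence
\[
F(z)=e^{\pi\lambda+V(i)}\prod_{\xi\in\Gamma}\frac{\operatorname{sgn}(\xi)\,(\xi-z)}{|\xi-i|},\qquad\operatorname{sgn}0=1,
\]
converges locally uniformly. Write $z=s+i\tau$ and $k(t)=\ln|t-z|-\ln|t-i|$. Then $\int k\,dt=\pi(|\tau|-1)$. Also $k\in L^2$, with
\[
\hat k(\omega)=-\frac{\pi}{|\omega|}\big(e^{-i\omega s-|\omega\tau|}-e^{-|\omega|}\big),
\]
so Plancherel's theorem gives $\langle k,\Lop V\rangle=V(i)-V(z)$. Therefore
\[
\ln|F(z)|=\pi\lambda|\tau|+V(z)+\int k\,dA .
\]

It remains to show that $\int k\,dA=\ln d(z)+O(\ln(2+|z|))$, with an absolute constant. Let $I_z=[s-1,s+1]$.

Outside $I_z$, integrate by parts. The function $k$ vanishes at infinity, and the boundary terms at $s\pm1$ are $O(\ln(2+|z|))$. We have $|k'(t)|\le|t-s|^{-1}+|t-i|^{-1}$ for $|t|\le2|z|+2$, and $|k'(t)|\le4(1+|z|)/t^2$ for larger $|t|$. Thus the integral of $|k'|$ outside $I_z$ is $O(\ln(2+|z|))$.

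Inside $I_z$, we have $\int_{I_z}|km|=O(\ln(2+|z|))$, and there are at most nine points of $\Gamma$. If $d(z)=1$, each of them contributes $O(\ln(2+|z|))$. If $d(z)<1$, a nearest point lies in $I_z$ and contributes $\ln d(z)+O(\ln(2+|z|))$. The others are at distance at least $1/8$ from $z$ and contribute $O(\ln(2+|z|))$. This proves \eqref{eq:F}. Letting $z\to\xi$ gives the bound on $F'(\xi)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
Let $\chi(t)=c_0\int_{|t|}^\infty s^{-3}\sin^4s\,ds$, with $c_0$ chosen so that $\int\chi=1$. This function is positive, symmetric decreasing and comparable to $(1+t^2)^{-1}$. Since $\chi'(t)=-c_0t^{-3}\sin^4t$, its spectrum lies in $[-4,4]$. With absolute constants $C_0$, we have $|\chi'|\le C_0\chi$ and $|1-\hat\chi(\omega)|\le C_0\min(1,|\omega|)$.

Let $r=B\sqrt\ell$, where $B\ge2$ will depend only on $\alpha_0$. Define
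\[
\chi_r=r^{-1}\chi(\cdot/r),\qquad g_0=\Phi_\ell*\chi_r,\qquad g=g_0/\|g_0\| .
\]
Then $g\in\X$ is positive and symmetric decreasing, and $|g'|\le C_0g/r$. By \eqref{eq:green},
\[
\|\Phi_\ell-g_0\|^2\le C\int\frac{\min(1,r^2\omega^2)}{\omega^2}\,d\omega\le Cr .
\]
Hence $\sqrt\ell\le\|g_0\|\le3\sqrt\ell$ once $\ell\ge\ell_0(B)$. The distance from $\Phi_\ell$ to the line spanned by $g$ is at most $\|\Phi_\ell-g_0\|$, so $\langle g,\Phi_\ell\rangle^2\ge4\pi\gamma\ell-Cr$. This gives the stated bounds on $\|g'\|$ and $\langle g,\Phi_\ell\rangle$. By \eqref{eq:norms}, and by restricting the convolution integral to $[-1,1]$, we also get
\[
\int g\le\pi\sqrt\ell,\qquad g(t)\ge\frac1{C\ell(1+t^2)} .
\]

Let $Q(t)=\int_0^tg$ and $w=\alpha-ag$, where $0\le a\le1$. Then $\alpha_0-1\le w\le\alpha$ and $|Qg'|\le\pi C_0g/B$. Fix $B$ so large that $|Qg'|\le(\alpha_0-1)g/2$. It follows that
\[
\Big(\frac Qw\Big)'=\frac gw+\frac{aQg'}{w^2}\ge\frac g{2\alpha} .
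\]
Differentiating $\alpha t_n-aQ(t_n)=n\theta$ with respect to $a$ gives $dt_n/da=Q(t_n)/w(t_n)$. Using \eqref{eq:basic}, we obtain
\[
\frac{d}{da}T_n(-ag)=\int_{t_n}^{t_{n+1}}\Big(\frac Qw\Big)'dt\ge\frac1{C\alpha\ell(1+n^2)} .
\]
So the set of $a$ for which $T_n(-ag)$ is within $e_n$ of a given threshold has measure at most $C\alpha\ell(1+n^2)e_n$. There are fewer than $2^N$ thresholds for each $n$, and $\sum_n(1+n^2)/(1+n^4)<\infty$. If the constant in \eqref{eq:margin} is large enough, the union of all these sets has measure less than $\eps$. It therefore cannot cover an interval of length $\eps$. \hfill$\square$

\end{document}
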